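\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,algorithm,hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\theta^{priv}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{Dimension-Free Differentially Private Risk Minimization with Sparsity-Inducing Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private learning of Lipschitz generalized linear models that are regularized by the norm of a submodular function. Sesh Kumar and Deisenroth stated an excess risk bound for one value of the regularization parameter. Their bound is proportional to the Gaussian width of the dual unit ball, which for the Lasso is of the order of the dimension. We give an algorithm whose excess regularized risk for the Lasso is $\tilde O(1/\sqrt{n\epsilon})$ for every regularization parameter. The bound does not depend on the dimension, and it assumes only Euclidean bounds on the inputs and on the comparator. For a general submodular function the bound is $\eta+\tilde O(g^{1/4}/\sqrt{n\epsilon})$, provided that the function can be split into blocks of size $g$ with relative error $\eta$. In the worst case over the regularization parameter, this is optimal up to logarithms for the Lasso, for disjoint groups of any size, and for overlapping windows on a $d$-dimensional grid, where the rate is $(n\epsilon)^{-2/(d+4)}$. For groups of bounded size and bounded overlap, we show that dimension-free private learning is possible exactly when such splittings exist.
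\end{abstract}

\section{Introduction}
Models that are trained on personal records can reveal those records. Differential privacy~\cite{Dwork2014} limits this by requiring that no single record has much influence on the distribution of the trained model. The noise that enforces the requirement increases the risk, and for general convex losses the increase is polynomial in the number $p$ of features~\cite{Bassily2014}.

Generalized linear models (GLMs) without a penalty are an exception~\cite{Jain2014,Song2021,Arora2022}. Their loss sees only a one-dimensional projection of the noise, so the excess risk need not depend on $p$. When $p$ is large, however, one often adds a sparsity-inducing norm~\cite{Bach2010} to the loss, and such a norm charges for the noise in every coordinate.

Sesh Kumar and Deisenroth~\cite{SKD2019} studied this problem for the norms that arise from submodular functions. Their main result is an excess risk bound of order $G\sqrt{\log(1/\delta)}/(\epsilon\sqrt n)$, where $G$ is the Gaussian width of the dual unit ball. It is stated for a regularization parameter $\lambda$ proportional to $\sqrt n/G$. For the Lasso, $G$ is of order $p$. The later bounds that we know of also grow polynomially with $p$ or with $\|\theta^*\|_1$, or else need further assumptions on the data.

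{\em Contribution.} (i) We give a private algorithm that works for every $\lambda$ (Theorems~\ref{thm:utility} and~\ref{thm:privacy}). Its excess risk depends on how well the submodular function splits into small blocks, and it does not depend on $G$ or on $p$. For the Lasso it matches, up to logarithms of $n/\delta$, the optimal rate without a penalty. (ii) We prove matching lower bounds for disjoint groups and for overlapping windows on grids (Theorem~\ref{thm:tight}). (iii) We give a condition on a general submodular function that rules out dimension-free bounds (Theorem~\ref{thm:obstruction}). For groups of bounded size and overlap this yields an exact criterion (Corollary~\ref{cor:dichotomy}).

\section{Background}
The data set $D$ consists of $n\ge2$ independent samples $(x_i,y_i)$ from an unknown distribution, with $x_i\in\rb^p$ and $\|x_i\|_2\le R$. The loss of a parameter $\theta$ is $\phi(\theta^\top x,y)$, where $\phi$ is convex and $L$-Lipschitz in its first argument.

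Let $V=\{1,\dots,p\}$. Let $F:2^V\to\rb$ be submodular and non-decreasing, with $F(\varnothing)=0$ and with positive values on singletons. Its Lov\'asz extension, evaluated at $|\theta|$, is the norm~\cite{Bach2010}
\begin{equation}\label{eq:lovasz}
\Omega(\theta)=\int_0^\infty F(\{j:|\theta_j|>t\})\,dt .
\end{equation}
The dual unit ball is the symmetric submodular polyhedron $|P|(F)$. Its Gaussian width is $G=\E\,\Omega(\xi)$ with $\xi\sim\mathcal N(0,I_p)$.

{\em Group penalties.} Let $\mathcal G$ be a family of non-empty subsets that covers $V$, and let $F(A)$ count the groups $e\in\mathcal G$ that meet $A$. Then $\Omega(\theta)=\sum_{e\in\mathcal G}\|\theta_e\|_\infty$. Singletons give the Lasso, and disjoint groups give the $L_1/L_\infty$ group Lasso. The {\em window penalty} has $V=\{1,\dots,M\}^d$, and its groups are all the subcubes of side $3$.

\begin{definition}\label{def:sep}
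$F$ is {\em $(g,\eta)$-separable} if there is a random partition $(V_b)_b$ of $V$ into blocks of size at most $g$ such that
$$\E\sum_b F(A\cap V_b)\le(1+\eta)F(A)\qquad\text{for all }A\subseteq V.$$
\end{definition}
Write $\theta_b$ for the restriction of $\theta$ to $V_b$, padded with zeros. By \eqref{eq:lovasz}, separability gives
\begin{equation}\label{eq:sep}
\E\sum_b\Omega(\theta_b)\le(1+\eta)\,\Omega(\theta)\qquad\text{for all }\theta\in\rb^p .
\end{equation}
Every $F$ is $(g,0)$-separable when $g$ is the size of its largest connected component. In particular, the Lasso is $(1,0)$-separable. Suppose next that all groups have at most $\Delta$ elements and that the partition cuts each group with probability at most $\eta'$. Then the group penalty is $(g,\Delta\eta')$-separable. Randomly shifted cubes of side $r$ therefore show that the window penalty is $(r^d,\,2d3^d/r)$-separable.

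\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $s(A)=\sum_{j\in A}s_j$ and $u_+=\max\{u,0\}$. We set $\mu=\lambda/n$ and $\ell=\ln(n/\delta)$, and $\tilde O$ hides only powers of $\ell$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

\paragraph{Problem definition.} The regularized risk and the comparator are
$$J(\theta)=\E\,\phi(\theta^\top x,y)+\frac{\lambda}{n}\Omega(\theta),\qquad \theta^*\in\argmin_{\|\theta\|\le B}J(\theta).$$
The excess risk of an output $\tp$ is $\E J(\tp)-J(\theta^*)$, where the expectation is over the sample and the algorithm. As in~\cite{Jain2014,SKD2019,Arora2022}, the output may be any vector of $\rb^p$. Confining it to the ball would force a dependence on $p$ already at $\lambda=0$~\cite{Bassily2014}. We measure the difficulty of $F$ by
$$\M(F)=\sup_{\lambda\ge0,\ \phi}\ \ \inf_{\text{private algorithms}}\ \ \sup_{\text{distributions}}\ \frac{\E J(\tp)-J(\theta^*)}{LRB}.$$
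In the algorithms and proofs we rescale so that $L=R=B=1$, which replaces $\mu$ by $\mu/(LR)$. Comparing $\theta^*$ with $0$ then gives
\begin{equation}\label{eq:trivial}
\mu\Omega(\theta^*)\le1,\qquad J(0)-J(\theta^*)\le1 .
\end{equation}

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
Regularizer & $\lambda$ & Excess risk & Reference\\
\midrule
None & $0$ & $1/\sqrt{n\epsilon}$ & \cite{Arora2022}\\
Submodular & $\sqrt n/G$ & $G/(\epsilon\sqrt n)$ & \cite{SKD2019}\\
Convex & any & $\sqrt p/(n\epsilon)$ & \cite{Kifer2012,Bassily2014,Wang2017}\\
$L_1$ ball of radius $B_1$ & -- & $B_1\,\mathrm{polylog}(p)/(n\epsilon)$ & \cite{Talwar2014}\\
\midrule
$(g,\eta)$-separable & any & $\eta+g^{1/4}/\sqrt{n\epsilon}$ & Theorem~\ref{thm:utility}\\
Lasso & any & $1/\sqrt{n\epsilon}$ & Theorems~\ref{thm:utility}, \ref{thm:tight}\\
Disjoint groups of size $g$ & any & $g^{1/4}/\sqrt{n\epsilon}$ & Theorems~\ref{thm:utility}, \ref{thm:tight}\\
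Windows in dimension $d$ & any & $(n\epsilon)^{-2/(d+4)}$ & Theorems~\ref{thm:utility}, \ref{thm:tight}\\
\bottomrule
\end{tabular}
\caption{Bounds for $L=R=B=1$, omitting powers of $\ell$ and the sampling error $1/\sqrt n$. The last three are tight for large $p$ in the worst case over $\lambda$.}
\label{table:rates}
\end{table}

\section{Related work}
Two data sets are neighbors if they differ in one sample.
\begin{definition}[Approximate differential privacy~\cite{Dwork2014}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $D,D'$ and all events $E$,
\begin{equation}\label{eq:dp}
\Pb[\mathcal A(D)\in E]\le e^\epsilon\,\Pb[\mathcal A(D')\in E]+\delta .
\end{equation}
\end{definition}

Jain and Thakurta~\cite{Jain2014} proved dimension-free bounds for GLMs with a squared Euclidean regularizer. Song et al.~\cite{Song2021} and Arora et al.~\cite{Arora2022} determined the optimal rate for the unpenalized risk. Their methods add dense noise or use a random projection, and neither operation preserves the $L_1$ norm. The guarantees for general non-smooth regularizers in~\cite{Kifer2012,Wang2017,Mangold2022} are polynomial in $p$ under our assumptions.

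A logarithmic dependence on $p$ is known over an $L_1$ ball~\cite{Talwar2014,BGM2021}, but these bounds scale with its radius $B_1$. For the Lasso in our setting, one only knows that $B_1\le\min\{\sqrt p,1/\mu\}$. For example, if $\lambda=1$ and $p\ge n^2$, then none of the earlier bounds in Table~\ref{table:rates} improves on \eqref{eq:trivial}. Recent work on the private Lasso treats proportional asymptotics~\cite{Sakata2026} and support recovery~\cite{Gu2026} in a sparse linear model. We make no modelling assumption of this kind.

Our proofs use several known ideas. Sampling and rescaling coordinates goes back to Maurey~\cite{Pisier1981}. It was used for private learning on the simplex in~\cite{Jain2014}, and with probabilities that depend on second moments in~\cite{Kukliansky2015}. Drawing such a sample by randomly rescaling and then thresholding is precision sampling~\cite{Andoni2011}. Private thresholding over a large domain is studied in~\cite{Gopi2020}, and private weighted sampling of keys in~\cite{Cohen2021}. Our lower bounds use fingerprinting~\cite{BUV2014,DSSUV2015}. For graphs, Definition~\ref{def:sep} is a form of fractional fragility, and the combinatorial part of Corollary~\ref{cor:dichotomy} is due to Romero, Wrochna and \v{Z}ivn\'y~\cite{RWZ} and Elek~\cite{Elek}.

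\section{Sparse private risk minimization}
We use two standard results. The first follows from the composition and conversion bounds for concentrated differential privacy.

\begin{proposition}[\cite{BunSteinke2016}]\label{prop:gauss}
Fix two data sets. Consider adaptively chosen vector queries, where the $k$-th query differs by at most $\Delta_k$ in Euclidean norm between the two data sets and is answered with noise $\mathcal N(0,\sigma_k^2I)$. If $t\ge1$ and $\sum_k\Delta_k^2/\sigma_k^2\le\epsilon^2/(4t)$, then the two transcripts satisfy \eqref{eq:dp} with $\delta=e^{-t}$.
\end{proposition}

\begin{proposition}\label{prop:general}
Let $Q(w)=\E\,\phi(w^\top z,y)$ with $\phi$ $1$-Lipschitz, and let $\hat Q$ be its empirical version on $m$ independent samples. For every $\gamma>0$,
$$\E\sup_w\Big[Q(w)-\hat Q(w)-\frac\gamma2\|w\|^2\Big]\le\frac{2\,\E\|z\|^2}{\gamma m}.$$
\end{proposition}
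\begin{proof}
Symmetrize with independent signs $\varsigma_i$. The contraction inequality holds with an arbitrary additive function of $w$ inside the supremum~\cite[Theorem 7]{Meir2003}, so $\phi$ can be removed. What remains is
$$\E\sup_w\Big[\frac2m\sum_i\varsigma_iw^\top z_i-\frac\gamma2\|w\|^2\Big]=\frac{1}{2\gamma}\E\Big\|\frac2m\sum_i\varsigma_iz_i\Big\|^2=\frac{2\,\E\|z\|^2}{\gamma m}.\qedhere$$
\end{proof}

\subsection{Output perturbation}
We first record what the method of~\cite{SKD2019} can give. The noise there is calibrated as for a strongly convex regularizer, and a norm is not strongly convex. For instance, take $p=1$, $x_i=1$, the absolute loss and labels in $\{0,B\}$. Changing one label can then move the minimizer from $0$ to $B$. We therefore add a quadratic term, as in~\cite{Jain2014,Arora2022}.

\begin{proposition}\label{prop:output}
For every $F$ and $\lambda$, output perturbation with a quadratic term is $(\epsilon,\delta)$-differentially private and has excess risk at most
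$$LRB\,\bigg(\frac{12\sqrt{\ln(e/\delta)}}{n\epsilon}\Big(1+\frac{\lambda G}{nLR}\Big)\bigg)^{1/2}.$$
\end{proposition}
\begin{proof}
Let $\gamma$ be the displayed bound for $L=R=B=1$. Let $\hat\theta$ minimize the empirical loss plus $\mu\Omega(\theta)+\frac\gamma2\|\theta\|^2$. By strong convexity, its sensitivity is at most $2/(\gamma n)$. Release $\hat\theta+\sigma\xi$ with $\xi\sim\mathcal N(0,I_p)$ and $\sigma=4\sqrt{\ln(e/\delta)}/(\gamma n\epsilon)$. This is private by Proposition~\ref{prop:gauss}. Proposition~\ref{prop:general} gives $\E J(\hat\theta)\le J(\theta^*)+\gamma/2+2/(\gamma n)$, and the noise adds at most $\sigma(1+\mu G)$. The three error terms sum to at most $\gamma$.
\end{proof}

At the value $\lambda=LR\sqrt n/G$ used in~\cite{SKD2019}, this already removes $G$ for every $F$. However, the penalty is then only $O(LRB/\sqrt n)$ on the whole ball. For larger $\lambda$ the width reappears, and a different algorithm is needed.

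\subsection{Private block sampling}
Suppose that we keep block $b$ with probability $q_b$ and multiply $\theta^*_b$ by $1/q_b$. In expectation this preserves every prediction, and by homogeneity it also preserves $\sum_b\Omega(\theta^*_b)$. If $q_b$ is about $\E\|x_b\|^2/\beta$, then predictions fluctuate by about $\sqrt\beta$ and only about $1/\beta$ blocks are kept. The difficulty is that these second moments are private and may be far too small to estimate. Algorithm~\ref{alg:main} magnifies a block by $2^r$ only with probability $2^{-r}$. Small blocks can then be detected, while the total contribution of one sample stays logarithmic.

The parameters are
$$m=\lfloor n/2\rfloor,\qquad \beta=\frac{30\,\ell\sqrt{g+\ell}}{m\epsilon},\qquad \nu=\frac{10\,\ell}{\epsilon},\qquad\gamma=\sqrt\beta,$$
and we put $\psi(u)=\min\{u,1\}\,\one\{u\ge\beta\}$.

\begin{algorithm}[htb]
\caption{Private block sampling}\label{alg:main}
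\begin{enumerate}
\item If $\beta>1$, return $0$. Otherwise draw the partition of Definition~\ref{def:sep}, and let $t_b(x)=\|x_b\|^2$.
\item Draw independent integers $\Lambda_b$ with $\Pb[\Lambda_b\ge r]=2^{-r}$ for $r=0,1,\dots$
\item For each $b$ and $0\le r\le\Lambda_b$, let $H_{b,r}=\sum_{i\le m}\psi(2^rt_b(x_i))$ and draw $N_{b,r}\sim\mathcal N(0,\nu^2)$. The pair $(b,r)$ {\em passes} if $H_{b,r}\ge m\beta$ and $H_{b,r}+N_{b,r}\ge2m\beta$.
\item Let $W$ be the set of blocks with a passing pair. For $b\in W$, let $q_b=2^{-r}$ with $r$ the smallest passing level. For $w=(w_b)_{b\in W}$, define
\begin{align*}
z(x)&=\big(q_b^{-1/2}x_b\,\one\{t_b(x)\le q_b\}\big)_{b\in W},\\
h(w)&=\mu\sum_{b\in W}q_b^{-1/2}\,\Omega(w_b)+\gamma\|w\|^2 .
\end{align*}
\item Set $w^1=0$. For $k=1,\dots,m$, with $\phi'$ a fixed choice of subgradient, let
\begin{align*}
a^k&=\frac1m\sum_{i=m+1}^{2m}\phi'\big(z(x_i)^\top w^k,y_i\big)\,z(x_i)+\mathcal N\Big(0,\frac{\nu^2}{m}I\Big),\\
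w^{k+1}&=\argmin_w\ w^\top a^k+h(w)+\gamma m\|w-w^k\|^2 .
\end{align*}
\item Let $\bar w=\frac1m\sum_{k\le m}w^k$. Return $\tp_b=q_b^{-1/2}\bar w_b$ for $b\in W$, and $0$ elsewhere.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Utility guarantee]\label{thm:utility}
Let $F$ be $(g,\eta)$-separable. For every $p$, every $\lambda\ge0$ and every distribution, Algorithm~\ref{alg:main} satisfies
$$\frac{\E J(\tp)-J(\theta^*)}{LRB}\ \le\ \eta+21\sqrt\beta\ =\ \eta+O\bigg(\frac{(g+\ell)^{1/4}\sqrt\ell}{\sqrt{n\epsilon}}\bigg).$$
The expected number of non-zero entries of $\tp$ is at most $\sqrt g\,n\epsilon$.
\end{theorem}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-differentially private.
\end{theorem}

If $\beta>1$, both theorems are immediate by \eqref{eq:trivial}. We therefore assume $\beta\le1$. Since $\ell>1$, this gives $m\ge30$, hence $\ell>4$, hence $m\ge240$. Thus
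\begin{equation}\label{eq:params}
\ell\ge6,\qquad m\beta\ge30\,\ell^{3/2}/\epsilon,\qquad \ln(1/\beta)\le\ell,\qquad g\nu^2/m^2\le\beta^2/9 .
\end{equation}

For the analysis, define $H_{b,r}$, $N_{b,r}$ and passing for {\em all} $r\ge0$. Extend $q_b$ to all blocks by setting $q_b=2^{-r}$ for the smallest passing $r$, and $q_b=0$ if no level passes. These numbers do not depend on $\Lambda$, and $b\in W$ exactly when $2^{-\Lambda_b}\le q_b$. Hence, given the partition, the data and the $N_{b,r}$,
\begin{equation}\label{eq:bernoulli}
\text{the indicators } I_b=\one\{b\in W\}\text{ are independent, and }\E I_b=q_b .
\end{equation}
The proofs rest on three lemmas. The first bounds the contribution of one sample.

\begin{lemma}\label{lem:tail}
Fix the partition, the data and a vector $x$ with $\|x\|\le1$. Let $Y(x)=\sum_b\sum_{r\le\Lambda_b}\psi(2^rt_b(x))$. Then
$$\Pb[Y(x)>12\ell]\le e^{-\ell}\qquad\text{and}\qquad\Pb[\|z(x)\|^2>2\ell]\le e^{-\ell}.$$
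\end{lemma}
\begin{proof}
Fix $b$. Write $t=t_b(x)$ and $S_r=\sum_{k\le r}\psi(2^kt)$, with $S_{-1}=0$. Then
$$\E e^{S_{\Lambda_b}/2}=1+\sum_{r\ge0}2^{-r}\big(e^{S_r/2}-e^{S_{r-1}/2}\big)\le1+\frac12\sum_{r\ge0}2^{-r}\psi(2^rt)\,e^{S_r/2}.$$
At most $1+\log_2(1/\beta)$ levels have $\beta\le2^rt\le1$. For these $S_r\le2$, so each term of the last sum is at most $et$. Number the levels with $2^rt>1$ by $i=0,1,\dots$ For these $2^{-r}\le2^{-i}t$ and $S_r\le3+i$, so together they contribute at most $te^{3/2}/(1-\sqrt e/2)\le26t$. Hence
$$\E e^{S_{\Lambda_b}/2}\le1+t\big(15+2\ln(1/\beta)\big)\le e^{5\ell t}.$$
Since $\sum_bt_b(x)\le1$, we get $\E e^{Y(x)/2}\le e^{5\ell}$. Markov's inequality gives the first claim.

Next, $\|z(x)\|^2=\sum_{b:q_b>0}I_bu_b$ with $u_b=(t_b/q_b)\one\{t_b\le q_b\}\in[0,1]$. By \eqref{eq:bernoulli}, $\E e^{I_bu_b}\le1+2t_b$ and $\E e^{\|z(x)\|^2}\le e^2$. Markov's inequality gives the second claim.
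\end{proof}

The second lemma shows that the probabilities $q_b$ have the right size. Let $\E_x$ and $\Pb_x$ refer to a fresh sample, and define
$$\pi_b=\begin{cases}0&\text{if }q_b=1,\\ \E_x\min\{t_b(x)/q_b,1\}&\text{if }0<q_b<1,\\ \Pb_x[t_b(x)>0]&\text{if }q_b=0.\end{cases}$$
In all three cases, $\Pb_x[t_b(x)>q_b]\le\pi_b\le1$.

\begin{lemma}\label{lem:scale}
We always have $\sum_bq_b\le1/\beta$. Given the partition, $\E\pi_b\le19\beta$ for every $b$.
\end{lemma}
\begin{proof}
If $q_b=2^{-r}$, then $m\beta\le H_{b,r}\le\sum_{i\le m}t_b(x_i)/q_b$. Solving for $q_b$ and summing over $b$ gives the first claim.

Let $\varphi(r)=\E_x\psi(2^rt_b(x))$, so that $\E_x\min\{2^rt_b,1\}\le\varphi(r)+\beta$. If $\varphi(r)<8\beta$ for all $r$, then $\pi_b\le9\beta$. (When $q_b=0$, let $r\to\infty$.) Otherwise, let $r^*$ be the first level with $\varphi(r^*)\ge8\beta$. The pair $(b,r^*)$ can fail only if $H_{b,r^*}<4m\beta$ or $N_{b,r^*}<-2m\beta$. By the Chernoff bound and \eqref{eq:params}, this has probability at most
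$$e^{-m\beta}+e^{-2(m\beta)^2/\nu^2}\le2e^{-\ell}\le\beta .$$
If the pair passes, then $q_b=2^{-r}$ for some $r\le r^*$. Either $r=0$ and $\pi_b=0$, or $\pi_b\le2(\varphi(r-1)+\beta)\le18\beta$.
\end{proof}

The third lemma shows that the reduced problem has a good solution. Let $Q(w)=\E_{x,y}\,\phi(w^\top z(x),y)$, and let $w^*_b=q_b^{-1/2}\theta^*_b$ for $b\in W$.

\begin{lemma}\label{lem:comparator}
We have $\E\|w^*\|^2\le1$ and
$$\E[Q(w^*)+h(w^*)]\le J(\theta^*)+\eta+(1+2\sqrt{19})\,\gamma .$$
\end{lemma}
\begin{proof}
By \eqref{eq:bernoulli}, $\E\|w^*\|^2=\E\sum_{b\in W}\|\theta^*_b\|^2/q_b\le1$. In the same way, using \eqref{eq:sep} and \eqref{eq:trivial},
$$\E h(w^*)\le\mu\,\E\sum_b\Omega(\theta^*_b)+\gamma\le\mu\Omega(\theta^*)+\eta+\gamma .$$
For the loss, write $z(x)^\top w^*-x^\top\theta^*=U_1-U_2$, where
\begin{align*}
U_1&=\sum_{b:\,0<q_b<1}\Big(\frac{I_b}{q_b}-1\Big)\,x_b^\top\theta^*_b\,\one\{t_b\le q_b\},\\
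U_2&=\sum_bx_b^\top\theta^*_b\,\one\{t_b>q_b\}.
\end{align*}
The terms of $U_1$ are conditionally independent and centered. The $b$-th term has variance at most $\|\theta^*_b\|^2\min\{t_b/q_b,1\}$. By Cauchy--Schwarz, $U_2^2\le\sum_b\|\theta^*_b\|^2\one\{t_b>q_b\}$. Both second moments are therefore at most $\E\sum_b\|\theta^*_b\|^2\pi_b\le19\beta$. Since $\phi$ is $1$-Lipschitz, $\E Q(w^*)\le\E\,\phi(x^\top\theta^*,y)+2\sqrt{19\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Condition on Steps 1--4. Let $p'$ be the dimension of $w$, let $Z=\E_x\|z(x)\|^2$, and let $\hat Q$ be the empirical version of $Q$ on the samples $m+1,\dots,2m$.

We follow the usual analysis of proximal steps~\cite{Duchi2010}. By strong convexity of the problem that defines $w^{k+1}$,
\begin{align*}
&(w^{k+1}-w^*)^\top a^k+h(w^{k+1})-h(w^*)\\
&\qquad\le\gamma m\big(\|w^*-w^k\|^2-\|w^*-w^{k+1}\|^2-\|w^{k+1}-w^k\|^2\big).
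\end{align*}
Add the inequality $(w^k-w^{k+1})^\top a^k\le\gamma m\|w^{k+1}-w^k\|^2+\|a^k\|^2/(4\gamma m)$ and average over $k$. We have $h(w^1)=0\le h(w^{m+1})$. Also, $a^k$ is an unbiased estimate of a subgradient of $\hat Q$ at $w^k$, and $\E\|a^k\|^2\le Z+p'\nu^2/m$. By convexity,
\begin{equation}\label{eq:opt}
\E[\hat Q(\bar w)+h(\bar w)]\le Q(w^*)+h(w^*)+\gamma\|w^*\|^2+\frac{Z}{4\gamma m}+\frac{p'\nu^2}{4\gamma m^2}.
\end{equation}

The risk of $\tp$ is evaluated on inputs that are not truncated. For $b\in W$, put $c_b=q_b^{-1/2}\,\E_x[\|x_b\|\one\{t_b>q_b\}]$. Then
$$\E_x|x^\top\tp-z(x)^\top\bar w|\le\sum_{b\in W}c_b\|\bar w_b\|\le\frac\gamma2\|\bar w\|^2+\frac{\|c\|^2}{2\gamma}.$$
The triangle inequality gives $\mu\Omega(\tp)\le h(\bar w)-\gamma\|\bar w\|^2$. Hence
$$J(\tp)\le Q(\bar w)-\frac\gamma2\|\bar w\|^2+h(\bar w)+\frac{\|c\|^2}{2\gamma}.$$
By Proposition~\ref{prop:general} and \eqref{eq:opt}, the conditional expectation of $J(\tp)$ is at most
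$$Q(w^*)+h(w^*)+\gamma\|w^*\|^2+\frac{9Z}{4\gamma m}+\frac{p'\nu^2}{4\gamma m^2}+\frac{\|c\|^2}{2\gamma}.$$

Now average over Steps 1--4. By \eqref{eq:bernoulli} and Lemma~\ref{lem:scale}, $\E Z\le1$ and $\E p'\le g/\beta$. Cauchy--Schwarz gives $c_b^2\le\pi_b\,\E_xt_b/q_b$, so $\E\|c\|^2\le\E\sum_b\pi_b\,\E_xt_b\le19\beta$. With Lemma~\ref{lem:comparator} and \eqref{eq:params},
$$\E J(\tp)-J(\theta^*)\le\eta+\gamma\Big(2+2\sqrt{19}+\frac{9}{120}+\frac1{36}+\frac{19}2\Big)\le\eta+21\gamma .$$
Finally, $\tp$ has at most $p'$ non-zero entries, and $g/\beta\le\sqrt g\,n\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Fix the partition and two neighbors whose $i$-th inputs are $x$ and $x'$. We may assume $i\le2m$, since no other sample is used.

{\em Case $i\le m$.} By Lemma~\ref{lem:tail}, $Y(x)$ and $Y(x')$ are both at most $12\ell$ except with probability $2e^{-\ell}$. Fix a value of $\Lambda$ for which this holds. The two vectors $H,H'$ computed in Step 3 then satisfy $\|H-H'\|^2\le Y(x)+Y(x')\le24\ell$.

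Consider the variant of Step 3 in which only pairs with $\min\{H_{b,r},H'_{b,r}\}\ge m\beta$ may pass. On both data sets it is the same function of the noisy vector. Since $24\ell/\nu^2\le\epsilon^2/(4\ell)$, Proposition~\ref{prop:gauss} shows that the variant satisfies \eqref{eq:dp} with $e^{-\ell}$ in place of $\delta$.

The variant differs from Step 3 only on pairs where exactly one of $H_{b,r},H'_{b,r}$ is at least $m\beta$. Such a pair receives at least $\beta$ from $x$ or from $x'$, so there are at most $24\ell/\beta\le e^{2\ell}$ of them. Both of its values are at most $m\beta+1$. By \eqref{eq:params}, it passes with probability at most
$$\Pb[N_{b,r}\ge m\beta-1]\le\exp(-29^2\ell/200)\le e^{-4\ell}.$$
So on either data set the variant agrees with Step 3 except with probability $e^{-\ell}$. The later steps do not use sample $i$. Altogether, \eqref{eq:dp} holds with additive term $(4+e^\epsilon)e^{-\ell}\le7\delta/n\le\delta$.

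{\em Case $i>m$.} Steps 1--4 are the same for both data sets. By Lemma~\ref{lem:tail}, $\|z(x)\|^2$ and $\|z(x')\|^2$ are both at most $2\ell$ except with probability $2e^{-\ell}$. When this holds, each of the $m$ queries in Step 5 differs by at most $\sqrt{8\ell}/m$. Proposition~\ref{prop:gauss} applies because $8\ell/\nu^2\le\epsilon^2/(4\ell)$. The additive term is $3e^{-\ell}\le\delta$.
\end{proof}

The proofs use only that $\Omega$ is a norm satisfying \eqref{eq:sep}. They therefore also cover weighted $L_1$ norms, the $L_1/L_2$ group Lasso and the sparse group Lasso. Given the partition, the algorithm needs one pass over half of the data and $m$ proximal steps, each of which splits over the blocks.

\subsection{Lower bounds}
All lower bounds use the absolute loss $\phi(u,y)=|u-y|$. The learner may scale up a few coordinates that it has estimated well, as Algorithm~\ref{alg:main} does. The hard instances must make this unprofitable.

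\begin{theorem}[Optimality]\label{thm:tight}
Let $\delta\le1/n$. There are an absolute constant $c>0$ and constants $c_d>0$, depending only on $d$, such that the following hold.
\begin{enumerate}
\item[(a)] For the penalty with $p/g$ disjoint groups of size $g\ge1$,
$$\M(F)\ge c\,\min\Big\{1,\ \frac{g^{1/4}}{\sqrt{n\epsilon}},\ \frac{\sqrt p}{n\epsilon}\Big\}.$$
\item[(b)] For the window penalty with $n\epsilon\ge1$ and $M\ge17(n\epsilon)^{6/(d+4)}$,
$$\M(F)\ge c_d\,(n\epsilon)^{-2/(d+4)}.$$
\end{enumerate}
\end{theorem}

Up to powers of $\ell$, Theorem~\ref{thm:utility} and \eqref{eq:trivial} match (a) when $p\ge\sqrt g\,n\epsilon$. Theorem~\ref{thm:utility} also matches (b), by using cubes of side $\lceil(n\epsilon)^{2/(d+4)}\rceil$. The case $g=1$ of (a) is the known rate without a penalty~\cite{Song2021,Arora2022}.

We need two lemmas. The first is a fingerprinting inequality, which is proved in the appendix. For $0<a\le1/2$ and $0<\omega\le1$, let $P_{a,\omega}$ be the law that is uniform on $[-a,a]$ with probability $\omega$ and uniform on $\{-a,a\}$ otherwise.

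\begin{lemma}\label{lem:finger}
Draw $v\sim P_{a,\omega}^{\otimes k}$. Given $v$, let $\xi_1,\dots,\xi_n\in\{-1,1\}^k$ have independent entries with $\E\xi_i=v$. If $u$ is an $(\epsilon,\delta)$-differentially private function of $\xi_1,\dots,\xi_n$ and $\|u\|_1\le K$ always, then
$$\E\,v^\top u\le\frac{na^2}{\omega}\big(2\epsilon\,\E\|u\|+4\delta K\big).$$
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $C,Z\subseteq V$ be disjoint. Let $C_1,\dots,C_N$ be disjoint subsets of $C$, and let $Z_1,\dots,Z_N$ partition $Z$. Suppose that all these subsets have size $h$, and that $|C|\le2k$, where $k=Nh$. Write $\bar\theta_b=\frac1h\sum_{j\in C_b}\theta_j$. Suppose that $s\in[0,\bar s]^C$ satisfies $s(C)=F(C\cup Z)$ and, for some $\eta>0$,
\begin{equation}\label{eq:rigid}
\Omega(\theta)-s^\top\theta\ge\eta\bar s\sum_{b=1}^N\sum_{j\in Z_b}(|\theta_j|-\bar\theta_b)_+\qquad\text{for all }\theta\in\rb^p.
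\end{equation}
If $\delta\le1/n$, then $\M(F)\ge\frac1{700}\min\{\eta,\,N^{-1/2},\,\sqrt k/(n\epsilon)\}$.
\end{lemma}
\begin{proof}
Let $a$ be the stated minimum divided by $32$, and draw $v\in\rb^Z$ from $P_{a,1}^{\otimes k}$. Put $\rho=1/\sqrt{3k}$ and $\mu=1/(3\bar s\sqrt{2k})$. A sample $(x,y)$ is equally likely to be
$$(3\mu s,\,1),\qquad\big(1_{C_b}/\sqrt h,\ \rho\sqrt h\big)\text{ with $b$ uniform},\qquad\text{or}\qquad(\xi/\sqrt k,\,1),$$
where $\xi\in\{-1,1\}^Z$ has independent entries with mean $v$. In each case $\|x\|\le1$. Since $|t-1|\ge1-t$,
\begin{equation}\label{eq:Jlower}
J(\theta)\ge\frac23+\mu\big(\Omega(\theta)-s^\top\theta\big)+\frac{\sqrt h}{3N}\sum_b|\bar\theta_b-\rho|-\frac{v^\top\theta_Z}{3\sqrt k},
\end{equation}
with equality when $\|\theta\|\le1$. We have
$$\sum_{j\in Z_b}(|\theta_j|-\rho)_+\le\sum_{j\in Z_b}(|\theta_j|-\bar\theta_b)_++h|\bar\theta_b-\rho|.$$
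Both $\mu\eta\bar s$ and $1/(3N\sqrt h)$ are at least $a/(3\sqrt k)$. By \eqref{eq:rigid}, the two middle terms of \eqref{eq:Jlower} therefore sum to at least $\frac{a}{3\sqrt k}\sum_{j\in Z}(|\theta_j|-\rho)_+$. Let $u$ be $\theta_Z/\rho$ with every entry clipped to $[-1,1]$. Since $|v_j|\le a$, we obtain
$$J(\theta)\ge\frac23-\frac{\rho\,v^\top u}{3\sqrt k}.$$

The vector $\theta^\circ=\rho(1_C+\sign v)$ has norm at most $1$. It satisfies $\Omega(\theta^\circ)=s^\top\theta^\circ$, so $J(\theta^\circ)=\frac23-\rho\|v\|_1/(3\sqrt k)$. In particular, it minimizes $J$ over all of $\rb^p$.

Each sample can be generated from one sign vector $\xi_i$. Hence Lemma~\ref{lem:finger} applies to the vector $u$ obtained from $\tp$, and it gives $\E\,v^\top u\le na^2(2\epsilon\sqrt k+4\delta k)\le ak/4$. Since $\E\|v\|_1=ak/2$, the excess risk averaged over $v$ is at least $a/(12\sqrt3)$.
\end{proof}

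For a group penalty and $C\subseteq V$, define $s^C_j=\sum_{e\ni j}1/|e\cap C|$ for $j\in C$. Then $s^C(C)=F(C)$ and
\begin{equation}\label{eq:groupgap}
\Omega(\theta)-\theta^\top s^C\ge\sum_{e:\,e\cap C\ne\varnothing}\ \frac1{|e\cap C|}\sum_{i\in e\cap C}\big(\|\theta_e\|_\infty-\theta_i\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(a) Let $N=\min\{p/g,\lceil n\epsilon/\sqrt g\rceil\}$. For $g\ge2$, let $C_b$ and $Z_b$ be disjoint subsets of size $h=\lfloor g/2\rfloor$ of the $b$-th group, and let $C=\bigcup_bC_b$. By \eqref{eq:groupgap}, condition \eqref{eq:rigid} holds with $s=s^C$, $\bar s=1/h$ and $\eta=1$. Lemma~\ref{lem:rigid} gives the claim.

For $g=1$, repeat the proof of that lemma with $\mu=0$, $C=\varnothing$, $k=N$ and $h=\eta=1$. Let the first kind of sample be $(0,1)$. Let the second be $(1_{\{j\}},\pm\rho)$, with $j\in Z$ and the sign uniform. Up to an additive constant, it contributes $\frac1{3N}\sum_{j\in Z}(|\theta_j|-\rho)_+$ to $J$, and the rest of the proof is unchanged.

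(b) Let $r=\lceil(n\epsilon)^{2/(d+4)}\rceil$, $N=r^2$ and $h=r^d$. The grid contains the box $\{1,\dots,2r^3+1\}\times\{1,\dots,r\}^{d-1}$. Let $C$ and $Z$ be its points with odd and even first coordinate. Let $C_b$ and $Z_b$ be their parts with first coordinate in $(2r(b-1),2rb]$. Every window that meets $Z$ also meets $C$. So $s=s^C$ satisfies $s(C)=F(C\cup Z)$, and we may take $\bar s=3^d$.

Let $\Sigma$ be the sum of $(|\theta_j|-\theta_i)_+$ over all ordered pairs $(j,i)\in V\times C$ that lie in a common window. The term of a window in \eqref{eq:groupgap} is at least $3^{-d}(|\theta_j|-\theta_i)_+$ for each of its at most $9^d$ pairs. Hence $\Omega(\theta)-s^\top\theta\ge27^{-d}\Sigma$.

Each $C_b$ is a copy of the grid $\{1,\dots,r\}^d$ in which adjacent points share a window. Join each ordered pair of its points by the path that changes the coordinates in order. Every edge lies on at most $r^{d+1}/2$ of these paths, so
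$$\sum_{i\in C_b}|\theta_i-\bar\theta_b|\le\frac1h\sum_{i,i'\in C_b}|\theta_i-\theta_{i'}|\le\frac r2\sum_{\text{edges }\{i,i'\}\text{ of }C_b}|\theta_i-\theta_{i'}| .$$
Match each $j\in Z_b$ with its predecessor $i\in C_b$ along the first axis. Then $(|\theta_j|-\bar\theta_b)_+\le(|\theta_j|-\theta_i)_++|\theta_i-\bar\theta_b|$. The double sum in \eqref{eq:rigid} is therefore at most $r\Sigma$, and \eqref{eq:rigid} holds with $\eta=81^{-d}/r$. Finally, $N^{-1/2}=1/r$ and $\sqrt k/(n\epsilon)=r^{(d+2)/2}/(n\epsilon)\ge1/r$. Lemma~\ref{lem:rigid} gives the claim.
\end{proof}

\subsection{When dimension-free bounds exist}
The next theorem applies to any submodular function. It concerns a set $A$ that is cheaper, per unit of weight, than all of its small subsets.

\begin{theorem}\label{thm:obstruction}
Let $\varnothing\ne A\subseteq V$ and $0<\eta\le1$, and let $g\ge1$ be an integer. Let $s\in(0,\infty)^A$ satisfy $\max_js_j\le\kappa\min_js_j$. Suppose that $s(S)\le F(S)$ for all $S\subseteq A$, that $s(A)=F(A)$, and that
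$$(1+\eta)\,s(S)\le F(S)\qquad\text{for all }S\subseteq A\text{ with }|S|\le g .$$
If $n\epsilon\le\frac\eta4\sqrt{g/\kappa}$ and $n\delta\le\eta^2/(128\sqrt\kappa)$, then $\M(F)\ge\eta/(16\sqrt\kappa)$.
\end{theorem}
\begin{proof}
Scale $F$ and $s$ so that $\|s\|=1$, which does not change $\M(F)$. Let $k=|A|$. The assumptions give $k>g$ and $1\le\kappa\,s(A)^2/k$. Put $\mu=1/(2+2\eta)$ and draw $v\in\rb^A$ from $P_{1/2,\,\eta/2}^{\otimes k}$. A sample has $y=1$ and $x=(s_j\xi_j)_{j\in A}$, where $\xi$ has independent signs with mean $v$. The unit vector $\theta^\circ=\sign(v)/\sqrt k$ satisfies
$$\E J(\theta^\circ)=1-\frac{s(A)}{2\sqrt k}\Big(1-\frac\eta4-\frac1{1+\eta}\Big)\le1-\frac{\eta}{8\sqrt\kappa}.$$

Given $\theta$, let $t$ be the $(g+1)$-th largest entry of $|\theta_A|$. Let $\theta'$ be $\theta_A$ clipped to $[-t,t]$, and let $\theta''=\theta_A-\theta'$. The level sets of $|\theta_A|$ above $t$ have at most $g$ elements, so \eqref{eq:lovasz} gives
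$$\mu\Omega(\theta)\ge\frac14\sum_js_j|\theta'_j|+\frac12\sum_js_j|\theta''_j| .$$
Let $u=(s_j\theta'_j)_j$ if this vector has $L_1$ norm at most $4$, and let $u=0$ otherwise. In the first case we use that the expected loss is at least $1-\sum_js_jv_j\theta_j$ and that $|v_j|\le1/2$. In the second case $J(\theta)\ge\mu\Omega(\theta)\ge1$. In both cases,
$$J(\theta)\ge1+\tfrac14\|u\|_1-v^\top u .$$
More than $g$ entries of $|\theta'|$ equal its maximum. Hence $\|u\|_\infty\le\kappa\|u\|_1/g$, and so $\|u\|\le\sqrt{\kappa/g}\,\|u\|_1$. For $\theta=\tp$, Lemma~\ref{lem:finger} gives
$$\E\,v^\top u\le\frac{n}{2\eta}\Big(2\epsilon\sqrt{\kappa/g}\ \E\|u\|_1+16\delta\Big)\le\frac14\E\|u\|_1+\frac{\eta}{16\sqrt\kappa}.$$
Therefore $\E J(\tp)\ge1-\eta/(16\sqrt\kappa)$, and the claim follows.
\end{proof}

Take $A=V$ and $s$ constant. The theorem then applies with $\eta=1$ and $g=\lfloor p/4\rfloor$ to $F(S)=\min\{|S|,1\}$ and to $F(S)=\sqrt{|S|}$. For these penalties, a small constant excess risk at every $\lambda$ requires $n\epsilon$ of order at least $\sqrt p$. The first of them is the $L_\infty$ norm, whose dual width is only of order $\sqrt{\log p}$. Thus, in the worst case over $\lambda$, the $L_1$ norm is easier than the $L_\infty$ norm, although its dual width is much larger.

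\begin{corollary}\label{cor:dichotomy}
Let $\mathcal F$ be a family of group penalties, in arbitrary dimensions, in which every group has at most $\Delta$ elements and every coordinate lies in at most $\Delta$ groups. Fix $\epsilon$ and let $\delta=n^{-2}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_{F\in\mathcal F}\M(F)\to0$ as $n\to\infty$.
\item[(b)] For every $\eta>0$ there is a $g$ such that every $F\in\mathcal F$ is $(g,\eta)$-separable.
\item[(c)] For every $\eta>0$ there is a $g$ with the following property. For every $F\in\mathcal F$, every non-empty $A\subseteq V$ has a subset $S$ with $1\le|S|\le g$ such that at most $\eta|S|$ groups meet both $S$ and $A\setminus S$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{thm:utility} and~\ref{thm:privacy} show that (b) implies (a). The appendix shows that (c) implies (b).

Suppose that (c) fails for some $\eta\le1$. For each $g$, choose $F$ and $A$ that violate it, and let $s=s^A\in[1/\Delta,\Delta]^A$. For $S\subseteq A$,
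$$F(S)-s(S)=\sum_{e:\,e\cap S\ne\varnothing}\Big(1-\frac{|e\cap S|}{|e\cap A|}\Big)\ge0 .$$
If $|S|\le g$, this is at least $\eta|S|/\Delta\ge\eta\,s(S)/\Delta^2$. Apply Theorem~\ref{thm:obstruction} with $\eta/\Delta^2$ in place of $\eta$, with $\kappa=\Delta^2$, and with $g$ large in terms of $n$. It gives $\sup_F\M(F)\ge\eta/(16\Delta^3)$ for all large $n$, so (a) fails.
\end{proof}

\section{Conclusion and future work}
We have shown that a Lasso penalty of any strength can be added to a private Lipschitz GLM at only a logarithmic cost in the dimension-free rate. For disjoint groups and for windows, the optimal rate is determined by how the submodular function splits into blocks. For groups of bounded size and overlap, the existence of such splittings is necessary and sufficient for a dimension-free bound.

Three questions remain open. Our upper and lower bounds differ by a factor of up to $\ell^{3/4}$. The lower bounds concern the worst $\lambda$, and we have not determined the rate at each fixed $\lambda$. Finally, for submodular functions outside the class of Corollary~\ref{cor:dichotomy}, we have a sufficient condition and an obstruction, but no exact criterion. Such a criterion may require partitions that depend privately on the data.

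\appendix

\section*{Proof of Lemma~\ref{lem:finger}}
We adapt the argument of~\cite{DSSUV2015} to the prior $P_{a,\omega}$. Let $\tau(t)=\frac{2a}{\omega}\E[v_1\one\{v_1>t\}]$ for $|t|<a$, and let $\tau(\pm a)=0$. Then $0\le\tau\le a^2/\omega$. Since $\E v_1=0$, every polynomial $f$ satisfies
$$\E[v_1f(v_1)]=\int_{-a}^af'(t)\,\E[v_1\one\{v_1>t\}]\,dt=\E[\tau(v_1)f'(v_1)].$$
The function $\E[u_j\mid v]$ is a polynomial in $v$. Its derivative in $v_j$ is $\sum_i\E[u_j(\xi_{ij}-v_j)\mid v]/(1-v_j^2)$. Therefore
$$\E\,v^\top u=\sum_{i=1}^n\E T_i,\qquad\text{where}\quad T_i=\sum_j\tau(v_j)\,u_j\,\frac{\xi_{ij}-v_j}{1-v_j^2}.$$
We have $|T_i|\le2a^2K/\omega$.

Let $u'$ be the output when $\xi_i$ is replaced by an independent copy. Define $T'_i$ like $T_i$, with $u'$ in place of $u$ and with the original $\xi_i$. Given $v$ and $u'$, the terms of $T'_i$ are independent and centered. Hence $\E T'_i=0$ and $\E|T'_i|\le\sqrt{4/3}\,(a^2/\omega)\,\E\|u\|$. Applying \eqref{eq:dp} to the positive and negative parts gives
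$$\E T_i\le\frac{e^\epsilon-e^{-\epsilon}}2\,\E|T'_i|+\frac{4\delta a^2K}{\omega}\le\frac{a^2}{\omega}\big(2\epsilon\,\E\|u\|+4\delta K\big).$$
Summing over $i$ proves the lemma.\qed

\section*{Proof that (c) implies (b) in Corollary~\ref{cor:dichotomy}}
For graphs this is in~\cite{RWZ,Elek}. We include a proof for groups. Fix an integer $r\ge1$ and put $K=2\Delta^2$. Let $g$ be given by (c) for $\eta=K^{-r}/r$. Let $(w_e)_{e\in\mathcal G}$ be positive weights with sum $1$. We construct a partition into blocks of size at most $g$ that cuts groups of total weight at most $(1+2\Delta)/r$.

Call two coordinates adjacent if they share a group, and let
$$u_j=\max_{e\in\mathcal G}\ w_eK^{-\mathrm{dist}(j,e)}>0 .$$
At most $\Delta^{2t+1}$ coordinates are at distance $t$ from a given group, so $u(V)\le2\Delta$. Within a group $e$, the values $u_j$ are at least $w_e$ and differ by a factor of at most $K$. Divide $V$ into classes according to $\lfloor\zeta+\frac1r\log_Ku_j\rfloor$, with $\zeta$ uniform on $[0,1]$. Each group is split with probability at most $1/r$. We may therefore fix $\zeta$ so that the split groups have weight at most $1/r$.

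In each class $A$, use (c) repeatedly to remove a block from what remains of $A$. If a group contained in $A$ is cut, then it meets both the first block that touches it and the remainder at that step. So at most $\eta|A|$ such groups are cut. The values $u_j$ on $A$ differ by a factor of at most $K^r$, so these groups have weight at most $\eta|A|\max_{j\in A}u_j\le u(A)/r$. Summing over the classes gives the required partition.

There are finitely many partitions, so the bound extends to non-negative weights by continuity. By the minimax theorem, some random partition into blocks of size at most $g$ cuts each group with probability at most $(1+2\Delta)/r$. Hence $F$ is $(g,\Delta(1+2\Delta)/r)$-separable. Since $r$ is arbitrary and $g$ does not depend on $F$, (b) follows.\qed

\end{document}
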